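\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[square,numbers]{natbib}
\usepackage{hyperref}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\PS}{\mathfrak{S}}
\newcommand{\Pa}{\mathtt{pa}}
\newcommand{\param}{\mathtt{param}}
\newcommand{\wt}{\mathtt{wt}}
\newcommand{\gain}{\mathtt{gain}}
\newcommand{\loss}{\mathtt{loss}}
\newcommand{\CMC}{\mathbb{CMC}}
\newcommand{\MEC}{\mathbb{MEC}}
\newcommand{\CI}{\perp\!\!\!\perp}
\newcommand{\sm}{\setminus}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}

\title{Causal Razors under Fine-Tuning:\\ Why Parameters Should Be Counted Instead of Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

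\begin{document}
\maketitle

\begin{abstract}
\noindent Simplicity assumptions in causal discovery are usually justified by a measure-zero argument, which breaks down when causal mechanisms are tuned to one another. We prove that \textit{parameter minimality} survives such tuning. Let every variable take at least three values, and draw the conditional probability tables from any joint law under which each table has a marginal density. Ask for a density given the other tables only at vertices with two adjacent parents. Then, for every DAG, the true Markov equivalence class is almost surely the unique one with the fewest parameters. Under the same hypothesis, faithfulness and edge minimality can fail almost surely. For a common number of values and a class of DAGs that includes all triangle-free ones, we give an explicit condition on single tables under which the true class is learned, at bounded degree, in polynomial time from logarithmically many samples. For continuous variables, we exhibit a residual set of mechanisms such that every network assembled from them is faithful.
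\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:intro}

A joint distribution is Markov to many directed acyclic graphs (DAGs), so causal discovery needs a rule for choosing among them. Lam \cite{Lam} calls such rules \textit{causal razors} and determines the logical relations among thirteen of them. The strongest is faithfulness. Two natural weakenings are \textit{frugality}, which prefers the fewest edges \cite{Forster,RU}, and \textit{parameter minimality}, which prefers the fewest parameters. Lam shows that these two are logically independent for multinomial models. This leaves a dilemma for score-based search, together with the question of which razor is more likely to lead to the truth.

The classical justification of razors cannot answer that question. The unfaithful parameters of a DAG have Lebesgue measure zero \cite{SGS,Meek}. Thus, if the parameters have a \textit{joint} density, all thirteen razors hold almost surely. The weak point of this argument is the joint density \cite{Steel}. Evolution, engineering and policy adjust one mechanism to offset others, and so drive a system onto the exceptional set \cite{Cartwright,Hoover,Andersen}. Whether causal inference can cope with such coordination is a long-standing dispute \cite{Weinberger}. It is also the setting in which the choice of razor matters.

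Consider the heating system $\G^*$ in Figure \ref{fig:heat}. The weather (1) and a window (2) determine heat loss (3). A valve (5) responds to heat loss and to the time of day (4), and controls the heat supplied (6). The valve's response is calibrated to make room temperature (7) independent of variables 1--4. The DAG $\HH$, in which room temperature has no cause, is then Markovian too. It has 8 edges against 9, so frugality rejects the truth. With ternary variables, however, $\HH$ has 134 parameters against 114. We will see that, for almost all tables, no way of fitting them together produces a rival that even ties with $\G^*$ in parameters.

\begin{figure}[h]
\centering
\begin{tikzpicture}
\foreach \n/\x/\y in {1/0/1.6,2/0/0.6,3/1.3/1.1,4/1.3/-1.1,5/2.2/0,6/3.6/0,7/5/0}
 {\node (g\n) at (\x,\y) {$\n$}; \node (h\n) at (\x+7.5,\y) {$\n$};}
\foreach \s/\t in {1/3,2/3,3/5,4/5,5/6,4/6,6/7,3/7,4/7} \draw[->,thick] (g\s)--(g\t);
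\foreach \s/\t in {1/3,2/3,3/5,4/5,6/5,3/6,4/6,7/6} \draw[->,thick] (h\s)--(h\t);
\node at (4.8,-1) {$\G^*$}; \node at (12.3,-1) {$\HH$};
\end{tikzpicture}
\caption{A regulated system $\G^*$ and a sparser Markovian DAG $\HH$.}
\label{fig:heat}
\end{figure}

Our approach is to ask for genericity of each mechanism \textit{separately}, and to let the mechanisms depend on each other arbitrarily. The main result, \textbf{Theorem \ref{thm:law}}, concerns variables with at least three values. It shows that separate genericity makes the true Markov equivalence class (MEC) the unique parameter-minimal one, provided that the last vertex of each triangle keeps some randomness of its own. For a triangle-free DAG there is no proviso, and all tables may be functions of one another. Frugality has no such guarantee: a true DAG with $\lfloor m^2/4\rfloor$ edges on $m$ vertices can be beaten by a tree. In this setting the dilemma is therefore resolved in favor of counting parameters. We then remove the proviso for a large class of triangles, give a uniformly consistent search algorithm, and treat continuous variables.

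The closest earlier results are the following. Zhang and Spirtes \cite{ZS} show that, given triangle faithfulness and minimality, violations of faithfulness are \textit{detectable}. We show that, under our hypotheses, they do not prevent identification. Lam \cite[Theorem 5.4]{Lam} derives unique parameter minimality from restricted faithfulness \cite{RZS}, by an argument with parameterizing sets that he credits to Bryan Andrews. There, a rival DAG keeps every parameterizing set of the truth. Here it may lose many, and the task is to show that it must gain more. Other weakenings of faithfulness \cite{RU,Marx,SS,DA} are conditions on the joint distribution, whereas ours is, away from triangles, a condition on single tables. The typicality theorems of Lin and Zhang \cite{LZ} and of Boeken, Forr\'e and Mooij \cite{BFM} concern the whole tuple of mechanisms, and do not speak to tuned systems. Finally, the use of log-linear interactions to describe unfaithful discrete distributions appears in Klimova, Uhler and Rudas \cite{KUR}, whose target is a hypergraph.

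\textbf{Section \ref{sec:basic}} fixes notation. \textbf{Section \ref{sec:main}} states the main theorem and decides which of the thirteen razors survive. \textbf{Section \ref{sec:tri}} treats tuning inside triangles, \textbf{Section \ref{sec:alg}} search algorithms, and \textbf{Section \ref{sec:cont}} continuous variables. \textbf{Section \ref{sec:disc}} discusses limitations. The longer proofs and the constructions are in the \textbf{Appendix}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Basic Terminologies}
\label{sec:basic}

The true DAG $\G^*$ has a vertex set $V$ of size $m$. We write $\Pa(v,\G)$ for the parents of $v$ in a DAG $\G$, and $\Pa(v)$ for its parents in $\G^*$. The \textit{family} of $v$ is $F_v=\Pa(v)\cup\{v\}$. A \textit{root} has no parents and a \textit{sink} has no children. We call a vertex \textit{shielded} if two of its parents are adjacent, and \textit{unshielded} otherwise. The shielded vertices are thus the last vertices of triangles.

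Outside \textbf{Section \ref{sec:cont}}, the variable $X_i$ takes $r_i\geq2$ values. Put $\rho_i=r_i-1$. For $s\subseteq V$, let $r(s)=\prod_{i\in s}r_i$ and let $\wt(s)=\prod_{i\in s}\rho_i$ be the \textit{weight} of $s$. The weight of a collection of sets is the sum of their weights. The subsets of $s$ have total weight $r(s)$.

A \textit{table} is a strictly positive conditional distribution. The tables $\theta_v(x_v\mid x_{\Pa(v)})$ of a vertex $v$ form an open subset $\Theta_v$ of an affine space, and we equip it with Lebesgue measure. The true distribution is $\Prob=\prod_v\theta_v$. Its marginal on $R\subseteq V$ is $\Prob_R$, and $\CMC(\Prob)$ is the class of DAGs to which it is Markov.

The \textit{parameterizing sets} of a DAG $\G$ are
\[
\PS(v,\G)=\{s: v\in s\subseteq\Pa(v,\G)\cup\{v\}\},\qquad \PS(\G)=\bigcup_v\PS(v,\G),
\]
where the union is disjoint. Two DAGs are Markov equivalent if and only if they have the same parameterizing sets \cite{HLS}. The number of parameters is
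\[
|\param(\G)|=\sum_v\rho_v\,r(\Pa(v,\G))=\wt(\PS(\G)).
\]

\noindent\fbox{\parbox{0.97\textwidth}{
\begin{definition}
(Frugality and parameter minimality \cite{Forster,Lam})
\begin{itemize}
\item{} [property] A DAG in $\CMC(\Prob)$ is frugal if it has the fewest edges in $\CMC(\Prob)$, and param-minimal if it has the fewest parameters. The prefix ``u-'' adds that all minimizers lie in one MEC.
\item{} [razor] $(\G^*,\Prob)$ satisfies the corresponding razor if $\G^*$ has the property.
\end{itemize}
\end{definition}}}
\medskip

The other nine razors are as in \cite{Lam}. We use two implications recorded there (Theorems 4.1 and 4.2, Corollary 5.5). Param-minimality implies P-minimality, SGS-minimality and the Markov condition. Each of faithfulness, u-P-minimality, restricted faithfulness, adjacency faithfulness and u-frugality implies frugality.

Lastly, let $E_i$ average a function uniformly over $x_i$. The \textit{interaction} of a function $f$ on $s$ is
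\[
\lambda_sf=\prod_{i\in s}(\mathrm{Id}-E_i)\prod_{i\notin s}E_i\,f .
\]
It vanishes if $f$ does not depend on $x_i$ for some $i\in s$, and $\|\lambda_sf\|_\infty\leq2^{|s|}\|f\|_\infty$. The range of $\lambda_s$ has dimension $\wt(s)$. The interactions $\lambda_s\log\theta_v$ with $v\in s\subseteq F_v$ are the usual log-linear coordinates. They vary freely and form a global smooth coordinate system on $\Theta_v$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Causal Razors under Fine-Tuning}
\label{sec:main}

We begin with a deterministic statement. It allows each vertex to meet either of two conditions, the first of which is a local form of faithfulness.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\begin{definition}
(Local faithfulness) A vertex $v$ is locally faithful if $X_i$ and $X_j$ are dependent given $X_S$ for all distinct $i,j\in F_v$ and all $S\subseteq V\sm\{i,j\}$ such that $v\in S\cup\{i,j\}$.
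\end{definition}}}

\begin{theorem}
\label{thm:main}
For every non-root $v$ there is a null set $Z_v\subset\Theta_v$, depending only on the numbers of values of $v$ and its parents, with the following property. Suppose that each non-root $v$ is either locally faithful, or unshielded with $\theta_v\notin Z_v$.
\begin{enumerate}
\item[(a)] If every $r_i\geq3$, then $\G^*$ is u-param-minimal.
\item[(b)] If every $r_i=2$, then $\G^*$ is param-minimal.
\end{enumerate}
\end{theorem}
\begin{proof}
See \textbf{Appendix \ref{app:main}}.
\end{proof}

The point is that $Z_v$ does not depend on the other tables. To see why this is possible, suppose that a rival DAG does without some parameters of $v$. This imposes equations on $\theta_v$. For a generic $\theta_v$, they can be solved only if the rest of the model supplies at least as many adjustable quantities. We show that the rival has to represent those quantities, and that doing so costs more than it saves.

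\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\begin{definition}
(Admissible laws) A joint law for the tables $(\theta_v)_{v\in V}$ is marginally smooth if each $\theta_v$ has a density. It is admissible if, in addition, the table of each shielded vertex has a conditional density given all the other tables.
\end{definition}}}
\medskip

Every law with a joint density is admissible. An admissible law may also be concentrated entirely on the unfaithful parameters.

\begin{theorem}
\label{thm:law}
Let $\G^*$ be any DAG, with tables drawn from any admissible law. If every $r_i\geq3$, then $\G^*$ is almost surely u-param-minimal. If every $r_i=2$, then $\G^*$ is almost surely param-minimal.
\end{theorem}
\begin{proof}
Almost surely $\theta_v\notin Z_v$ for all non-roots $v$. It remains to show that a shielded $v$ is almost surely locally faithful. Fix the other tables, and fix $i,j,S$ as in the definition. Let $x_S$ be the all-ones assignment. Independence would force the determinant of the $2\times2$ matrix $\Prob(X_i=a,X_j=b,x_S)$, $a,b\in\{0,1\}$, to vanish. This determinant is a polynomial in $\theta_v$. Evaluate it at the deterministic mechanism $X_v=\mathbf{1}[X_i=1]$ if $v=j$ (symmetrically if $v=i$), and at $X_v=\mathbf{1}[X_i=X_j]$ if $v\in S$. The matrix is then diagonal with positive diagonal, since the other tables are positive. So the polynomial is nonzero, and its zero set has conditional probability zero.
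\end{proof}

Counting edges behaves very differently. The examples below are constructed in \textbf{Appendix \ref{app:ex}}.

\begin{example}
\label{ex:tree}
For each odd $m\geq5$, there are a triangle-free $\G^*$ with $\lfloor m^2/4\rfloor$ edges, ranges $r_i\geq3$, and an admissible law under which, almost surely, a DAG with $m-1$ edges is Markovian and orientation faithfulness fails.
\end{example}

\begin{corollary}
\label{cor:table}
Say that a razor survives fine-tuning if it holds almost surely for every DAG, all ranges $r_i\geq3$ and every admissible law. The thirteen razors of \cite{Lam} divide as in Table \ref{tab}.
\end{corollary}
\begin{proof}
The first five in the upper row follow from \textbf{Theorem \ref{thm:law}}. Every dependence required by triangle faithfulness has the last vertex of the triangle as an endpoint or in the conditioning set, so it follows from local faithfulness at that vertex. All razors in the lower row fail in \textbf{Example \ref{ex:tree}}.
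\end{proof}

\begin{table}[h]
\centering
\begin{tabular}{|l|p{11.5cm}|}
\hline
survive & u-param-minimality, param-minimality, P-minimality, SGS-minimality, Markov, triangle faithfulness\\
\hline
do not survive & faithfulness, u-P-minimality, restricted faithfulness, adjacency faithfulness, orientation faithfulness, u-frugality, frugality\\
\hline
\end{tabular}
\caption{Of the razors that identify the true MEC, only u-param-minimality survives fine-tuning.}
\label{tab}
\end{table}

Neither restriction in \textbf{Theorem \ref{thm:law}} can simply be deleted.

\begin{example}
\label{ex:sharp}
There are marginally smooth laws under which, almost surely,
\begin{enumerate}
\item[(a)] the complete DAG on three ternary variables is not even P-minimal;
\item[(b)] the collider $1\to3\leftarrow2$ on binary variables is not u-param-minimal.
\end{enumerate}
\end{example}

The uniqueness statement also fails for linear Gaussian models. In the four-cycle of \cite[Example 4.5]{Lam}, draw $\theta_{12},\theta_{23},\theta_{34}$ independently from densities and put $\theta_{14}=-\theta_{12}\theta_{23}\theta_{34}$. The coefficient vector of each vertex has a density, yet two MECs tie.

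%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Protected Triangles}
\label{sec:tri}

When all variables have the same number $r$ of values, many triangles can be tuned without harm, and the exceptional set can be written down.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\begin{definition}
(Protection) A vertex is anchored if it or one of its ancestors has at least two parents. A triangle with edges $a\to v$, $v\to w$, $a\to w$ is protected if $\Pa(v)\sm\Pa(w)$ contains an anchored vertex or at least two vertices.
\end{definition}
\begin{definition}
(Margin) The margin of a non-root table $\theta_v$ is the minimum of $\|\lambda_{F_v}\log\theta_v\|_\infty$ and, if $v$ has at least two parents, of
\[
\Big\|\lambda_{F_v\sm\{u\}}\log\sum_{x_u}p(x_u)\,\theta_v(x_v\mid x_{\Pa(v)})\Big\|_\infty
\]
over all parents $u$ and all probability vectors $p$.
\end{definition}}}
\medskip

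A positive margin says that the table has an interaction of the highest possible order, and still has one after any single parent is averaged out.

\begin{theorem}
\label{thm:prot}
Let every $r_i=r\geq2$. If all triangles of $\G^*$ are protected and all non-root tables have positive margin, then $\G^*$ is u-param-minimal. For $r\geq3$ almost every table has positive margin, so for such a DAG the conclusion holds almost surely under every marginally smooth law.
\end{theorem}
\begin{proof}
See \textbf{Appendix \ref{app:prot}}.
\end{proof}

\begin{example}
\label{ex:heat}
For every $r\geq3$, the DAG $\G^*$ in Figure \ref{fig:heat} has a marginally smooth law under which it is almost surely u-param-minimal, but neither frugal nor triangle-faithful.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Algorithmic Implications}
\label{sec:alg}

In the large sample limit, the Bayesian information criterion (BIC) prefers Markovian DAGs to all others, and among those it prefers fewer parameters \cite{Haughton,Chickering}. Whenever our theorems give u-param-minimality, the global maximizer of BIC therefore converges to the true MEC. In \textbf{Examples \ref{ex:tree}} and \textbf{\ref{ex:heat}}, by contrast, minimizing the edge count returns a wrong class even with a perfect independence oracle, and the PC algorithm deletes true edges.

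In the setting of \textbf{Theorem \ref{thm:prot}}, a global search is unnecessary. For $R\subseteq V$, let $\Lambda(R)$ consist of the inclusion-maximal sets $s\subseteq R$ with $|s|\geq2$ and $\lambda_s\log\Prob_R\neq0$. Call $u\in R$ \textit{removable} if it lies in no member of $\Lambda(R)$, or if it lies in exactly one member $F$ and one of the following holds:
\begin{enumerate}
\item[(i)] $|F|=2$;
\item[(ii)] $F\sm\{u\}$ is contained in another member of $\Lambda(R)$;
\item[(iii)] $\lambda_{F\sm\{u\}}\log\Prob_{R\sm\{u\}}=0$.
\end{enumerate}
The \textit{peeling algorithm} starts from $R=V$. While $R$ is non-empty, it picks any removable $u$, assigns it the parents $F\sm\{u\}$ (none if there is no $F$), and deletes $u$ from $R$. Recursive removal of sinks is a known strategy under faithfulness \cite{MARVEL}. Here the test for removal uses interactions in place of conditional independences.

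\begin{theorem}
\label{thm:alg}
Let every $r_i=r$ and let all triangles of $\G^*$ be protected. Suppose that each vertex has at most $\Delta$ parents, children and co-parents in total, that all table entries are at least $\alpha$, and that all margins are at least $\gamma\in(0,1]$. Given $\Delta,\alpha,\gamma$ and
\[
n=O\big(4^{\Delta}\Delta\,\alpha^{-6\Delta-2}\,\gamma^{-2}\log(mr/\delta)\big)
\]
i.i.d.\ samples, a sample version of the peeling algorithm returns a member of $\MEC(\G^*)$ with probability at least $1-\delta$, in time $n\,(mr)^{O(\Delta)}$.
\end{theorem}
\begin{proof}
See \textbf{Appendix \ref{app:prot}}.
\end{proof}

Uniform guarantees of this kind usually rest on strong faithfulness, which is restrictive \cite{Uhler}. Every numerical hypothesis here concerns a single table. Cancellations between tables, exact or approximate, do not enter the bound.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
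\section{Continuous Mechanisms}
\label{sec:cont}

Now let every variable take values in $[0,1]$. A \textit{mechanism} with $k$ parents is a continuous, strictly positive conditional density $\kappa(z\mid y)$, where $z\in[0,1]$ and $y\in Y=[0,1]^k$. Under the uniform metric, these form a Baire space. Write $\kappa_z=\kappa(z\mid\cdot)$, and write $g\otimes g$ for the function $(y,y')\mapsto g(y)g(y')$.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\begin{definition}
(Richness) A mechanism $\kappa$ is rich if, for every non-empty open interval $J\subseteq[0,1]$, the functions $\kappa_z\otimes\kappa_z$ with $z\in J$ span a dense subspace of the continuous symmetric functions on $Y\times Y$.
\end{definition}}}

\begin{theorem}
\label{thm:cont}
For every $k$, the rich mechanisms form a residual set. If $\G^*$ is any DAG and each of its mechanisms is rich, then $(\G^*,\Prob)$ is faithful.
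\end{theorem}
\begin{proof}
See \textbf{Appendix \ref{app:cont}}.
\end{proof}

Nonparametric cancellations do exist \cite{Vollmer}, but in the present class each one needs a mechanism that is exceptional by itself. This does not follow from the typicality of faithful networks \cite{BFM}, because a dense open subset of a product need not contain a product of residual sets. The complement of the diagonal in $[0,1]^2$ is an example.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussions}
\label{sec:disc}

The objection from fine-tuning is often directed at causal discovery as a whole. For multinomial models with generic tables, we have shown that it defeats faithfulness and frugality, while it can defeat parameter minimality only through the tables at triangles. This gives a reason, in terms of truth, to count parameters.

Several limits should be kept in view. First, \textbf{Theorem \ref{thm:main}} does not cover mixtures of binary and non-binary variables, and we do not know whether part (b) extends to them. Second, protection is a sufficient condition, and we have not characterized the DAGs for which marginal smoothness alone is enough. Third, genericity of each table is a real assumption. Deterministic mechanisms and logistic mechanisms without interaction terms fall outside it, as do tables induced by hiding a tuned variable. Lastly, \textbf{Theorem \ref{thm:cont}} excludes exact cancellations only and gives no rate.

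%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

\subsection{The exceptional sets}

Fix $v$ and a parent $u$, and put $A=\Pa(v)\sm\{u\}$. Let $\Theta'$ be the space of tables for $X_v$ given $X_A$. For a conditional distribution $q(x_u\mid x_A)$, write $q*\theta=\sum_{x_u}q\,\theta\in\Theta'$.

\begin{lemma}
\label{lem:null}
Let $Q$ be a smooth manifold of conditional distributions $q$, and let $\psi:\mathbb{R}^k\to\Theta'$ be smooth. If $k+\dim Q<\dim\Theta'$, then the set of $\theta\in\Theta_v$ such that $q*\theta\in\psi(\mathbb{R}^k)$ for some $q\in Q$ is null.
\end{lemma}
\begin{proof}
For fixed $q$, the map $\theta\mapsto q*\theta$ is affine and onto, as it fixes tables that ignore $x_u$. So $\{(\theta,q,y):q*\theta=\psi(y)\}$ is a manifold of dimension $\dim\Theta_v+\dim Q+k-\dim\Theta'<\dim\Theta_v$. Its projection to $\Theta_v$ is null.
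\end{proof}

A \textit{pattern} at $v$ consists of a parent $u$; a set $W\subseteq A$; a set $C_w\subseteq F_v\sm\{u,w\}$ for each $w\in W$; a collection $\mathcal{U}$ of sets $s$ with $v\in s\subseteq F_v\sm\{u\}$; and a collection $\mathcal{C}$ of sets $s$ with $u\in s\subseteq\Pa(v)$ and $|s|\geq2$. A table $\theta\in\Theta_v$ \textit{fits} the pattern if there are tables $q(x_u\mid x_A)$ and $\eta_w(x_w\mid x_{C_w})$ such that
\begin{align}
\lambda_s\log(q*\theta)&=\sum_{w\in W}\lambda_s\log\eta_w &&\text{for } s\in\mathcal{U},\label{eq:fit1}\\
\lambda_s\log q&=0 &&\text{for } u\in s\subseteq\Pa(v),\ |s|\geq2,\ s\notin\mathcal{C}.\label{eq:fit2}
\end{align}
The pattern is \textit{overdetermined} if
\begin{equation}
\label{eq:over}
\wt(\mathcal{U})>\sum_{w\in W}\rho_w\,r(C_w)+\rho_u+\wt(\mathcal{C}).
\end{equation}
In log-linear coordinates, (\ref{eq:fit2}) defines a manifold $Q$ of dimension $\rho_u+\wt(\mathcal{C})$. Likewise (\ref{eq:fit1}) confines $q*\theta$ to a smooth image of $\mathbb{R}^k$, where $k=\dim\Theta'-\wt(\mathcal{U})+\sum_W\rho_wr(C_w)$. By \textbf{Lemma \ref{lem:null}}, the tables fitting an overdetermined pattern form a null set.

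Let $Z_v$ consist of the tables that fit some overdetermined pattern or satisfy $\lambda_{F_v}\log\theta=0$. There are finitely many patterns, so $Z_v$ is null. It depends only on the ranges in $F_v$.

\subsection{Lost and gained sets}

Fix $\HH\in\CMC(\Prob)$, and write $B_w=\Pa(w,\HH)$ and $\Phi_w=B_w\cup\{w\}$. Fix a topological order $<$ of $\G^*$. The words \textit{first} and \textit{last} refer to this order unless we say otherwise. A set with last element $c$ belongs to $\PS(\G^*)$ exactly when it is contained in $F_c$.

A set is \textit{lost} if it is in $\PS(\G^*)\sm\PS(\HH)$, and \textit{gained} if it is in $\PS(\HH)\sm\PS(\G^*)$. Singletons are neither. Let $\loss(v)$ be the weight of the lost sets in $\PS(v,\G^*)$, and $\gain(w)$ the weight of the gained sets in $\PS(w,\HH)$. Then
\[
|\param(\HH)|-|\param(\G^*)|=\sum_w\gain(w)-\sum_v\loss(v).
\]

\begin{lemma}
\label{lem:lost}
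If $\loss(v)>0$, then $v$ is unshielded and $\theta_v\notin Z_v$. If $s\in\PS(v,\G^*)$ and $|s|\geq2$, then every lost superset of $s$ is contained in $F_v$.
\end{lemma}
\begin{proof}
Let $t\in\PS(v,\G^*)$ be lost, and let $i$ be its last element in a topological order of $\HH$. Some $j\in t\sm\{i\}$ is not in $B_i$. Let $S$ consist of the predecessors of $i$ in that order other than $j$. Then $X_i\CI X_j\mid X_S$ and $v\in t\subseteq S\cup\{i,j\}$. So $v$ is not locally faithful, which gives the first claim. For the second, a lost superset of $s$ with last element $v'\neq v$ would give $s\subseteq\Pa(v')$. As $s$ contains an edge, $v'$ would be shielded.
\end{proof}

Let $T_w$ be the union of the gained sets in $\PS(w,\HH)$.

\begin{lemma}
\label{lem:T}
Suppose $T_w\neq\varnothing$, and let $c$ be its last element. Then $T_w=\{x\in\Phi_w:x\leq c\}$ and $T_w\not\subseteq F_c$. For any $z\in T_w\sm F_c$, every subset of $T_w$ containing $w$, $c$ and $z$ is gained.
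\end{lemma}
\begin{proof}
Some gained set in $\PS(w,\HH)$ has last element $c$, so it contains a vertex $z\notin F_c$. Every subset of $\{x\in\Phi_w:x\leq c\}$ that contains $w$, $c$ and such a $z$ is in $\PS(w,\HH)$ and not in $\PS(\G^*)$.
\end{proof}

Call a set $s$ \textit{covered} if $|s|\geq2$ and $s\subseteq T_w\sm\{w\}$ for some $w$. We use the following observation repeatedly:
\begin{equation}
\label{eq:dich}
\text{if $|s|\geq2$ and $s\subseteq T_w$, then $s$ is covered or $s\in\PS(w,\HH)$.}
\end{equation}

The next lemma localizes the comparison of the two factorizations. The M\"obius inversion in its proof is standard in the theory of imsets \cite{Studeny,HLS}.

\begin{lemma}
\label{lem:local}
Let $v$ be unshielded, and put $\eta_w=\Prob(x_w\mid x_{B_w\cap F_v})$ for $w\in F_v$. Let $s\subseteq F_v$ with $|s|\geq2$. If every lost or gained superset of $s$ is contained in $F_v$, then
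\[
\lambda_s\log\theta_v=\sum_{w\in F_v}\lambda_s\log\eta_w .
\]
\end{lemma}
\begin{proof}
Put $J_t=\sum_{a\subseteq t}(-1)^{|t\sm a|}\log\Prob_a$, a function of $x_t$. M\"obius inversion gives $\log\Prob(x_w\mid x_B)=\sum_{w\in t\subseteq B\cup\{w\}}J_t$ whenever $w\notin B$. Since both DAGs are Markovian,
\[
\sum_{t\in\PS(\G^*)}J_t=\log\Prob=\sum_{t\in\PS(\HH)}J_t .
\]
Apply $\lambda_s$. Terms with $t\not\supseteq s$ vanish, and terms with $s\subseteq t\not\subseteq F_v$ occur on both sides. So both sums may be restricted to $t\subseteq F_v$. On the left, these sets are $\PS(v,\G^*)$ and singletons, because $v$ is unshielded. On the right, the terms from $\PS(w,\HH)$ add up to $\log\eta_w$.
\end{proof}

Let $\loss(v)>0$. Call $v$ \textit{ordinary} if $F_v\subseteq T_w$ for some $w$, and \textit{special} otherwise. In the ordinary case, all lost sets of $v$ are contained in $T_w\sm\{w\}$ and hence are covered.

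Suppose $v$ is special. Then $F_v$ has no gained superset, and by \textbf{Lemma \ref{lem:lost}} it has no lost proper superset. Since $\lambda_{F_v}\log\theta_v\neq0$, \textbf{Lemma \ref{lem:local}} yields $u\in F_v$ with $F_v\subseteq\Phi_u$. As $\loss(v)>0$, we have $u\neq v$, and $A=\Pa(v)\sm\{u\}$ is non-empty. Call $u$ the \textit{leader} of $v$. The \textit{followers} of $v$ are the members of
\[
W=\{w\in A:\ v\in B_w,\ v\notin T_w,\ B_w\cap A\neq\varnothing\}.
\]

\begin{lemma}
\label{lem:leader}
We have $W\neq A$. For each $w\in W\cup\{u\}$, we have $T_w=\Phi_w\cap\Pa(v)$, and every subset of $T_w$ that properly contains $\{w\}$ is gained. No vertex is a leader or follower of two different special vertices.
\end{lemma}
\begin{proof}
The first vertex of $A$ in a topological order of $\HH$ is not a follower. Let $w\in W\cup\{u\}$. Then $v\in\Phi_w\sm T_w$; for $w=u$ this holds because $v\in T_u$ would give $F_v\subseteq T_u$ by \textbf{Lemma \ref{lem:T}}. The set $\Phi_w\cap\Pa(v)$ properly contains $\{w\}$ and spans no edge of $\G^*$. So all its subsets that properly contain $\{w\}$ are gained. Every $x\in\Phi_w$ with $x<v$ is a parent of $v$, since otherwise $\{w,x,v\}$ would be gained. As $T_w$ is an initial segment of $\Phi_w$, it equals $\{x\in\Phi_w:x<v\}=\Phi_w\cap\Pa(v)$. Finally, $w$ determines $v$ as the first element of $\Phi_w\sm T_w$.
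\end{proof}

For any vertex $v$, let $c_v$ be the weight of the covered sets in $\PS(v,\G^*)$. For special $v$, let $\mathcal{C}$ consist of the covered sets $s$ with $u\in s\subseteq\Pa(v)$, and put $b_v=\wt(\mathcal{C})$.

\begin{lemma}
\label{lem:key}
For every special vertex $v$,
\[
\loss(v)\leq c_v+b_v+\rho_u+\sum_{w\in W}\big(\rho_w+\gain(w)\big).
\]
\end{lemma}
\begin{proof}
Put $C_w=B_w\cap F_v$ for $w\in W$. This set omits $u$, because $w\in B_u$. Let $\mathcal{U}$ consist of the sets in $\PS(v,\G^*)$ that are not covered and that are either lost or in $\PS(w,\HH)$ for a follower $w$. These sets have at least two elements and omit $u$. We show that $\theta_v$ fits this pattern, with $q=\Prob(x_u\mid x_A)$ and with $\eta_w$ as in \textbf{Lemma \ref{lem:local}}. The chain rule gives
\begin{equation}
\label{eq:bayes}
\log\theta_v+\log q=\log\eta_u+\log(q*\theta_v).
\end{equation}

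\textit{Proof of (\ref{eq:fit1}).} Let $s\in\mathcal{U}$. If $s\subseteq T_w$, then $s\in\PS(w,\HH)$ by (\ref{eq:dich}). So $w$ is a follower with $v\in T_w$, which is impossible. Thus $s$ lies in no $T_w$ and has no gained superset. By \textbf{Lemma \ref{lem:lost}}, \textbf{Lemma \ref{lem:local}} applies to $s$.

A vertex $w\in F_v\sm\{u\}$ contributes to the resulting sum only if $s\subseteq\Phi_w$. If $w\in s$, then $s\in\PS(w,\HH)$, so $w$ is a follower. If $w\notin s$, then $w\in A$, and $B_w$ contains $v$ and meets $A$. Also $v\notin T_w$, since otherwise $s\subseteq T_w$ by \textbf{Lemma \ref{lem:T}}. Again $w$ is a follower. Hence $\lambda_s(\log\theta_v-\log\eta_u)=\sum_W\lambda_s\log\eta_w$. As $q$ does not depend on $x_v$, (\ref{eq:bayes}) gives (\ref{eq:fit1}).

\textit{Proof of (\ref{eq:fit2}).} Let $u\in s\subseteq\Pa(v)$, with $|s|\geq2$ and $s$ not covered. Since $s\in\PS(u,\HH)$, (\ref{eq:dich}) shows that $s\subseteq T_w$ only for $w=u$. So every gained superset of $s$ lies in $T_u=\Pa(v)$.

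Suppose $s$ has a lost superset in $\PS(v',\G^*)$ with $v'\neq v$. As $s$ spans no edge, $s\subseteq\Pa(v')$. If $v'$ is ordinary, then $F_{v'}\subseteq T_w$ for some $w$, and $w$ must be $u$. This is impossible because $T_u$ spans no edge. If $v'$ is special with leader $u'$, then $s\subseteq T_{u'}$, so $u'=u$. This contradicts \textbf{Lemma \ref{lem:leader}}. Thus \textbf{Lemma \ref{lem:local}} applies to $s$. Only $\eta_u$ depends on $x_u$, so $\lambda_s\log\theta_v=\lambda_s\log\eta_u$. Now (\ref{eq:bayes}) gives (\ref{eq:fit2}).

\textit{Counting.} Since $\theta_v\notin Z_v$, inequality (\ref{eq:over}) fails. For $w\in W$, let $e_w$ be the weight of $\PS(w,\HH)\cap\PS(v,\G^*)$. \textbf{Lemma \ref{lem:leader}} gives $\rho_wr(C_w)=\rho_w+\gain(w)+e_w$. Also $\wt(\mathcal{U})\geq\loss(v)+\sum_We_w-c_v$. Substituting both into the negation of (\ref{eq:over}) proves the lemma.
\end{proof}

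\subsection{Part (a)}

Here every $\rho_i\geq2$. Give a set $s$ with $|s|\geq2$ the \textit{price} $\wt(s)$ if $s\in\PS(\G^*)$, and $\frac23\wt(s)$ otherwise. Let $\Pi$ be the total price of all covered sets. The sets counted by $b_v$ are outside $\PS(\G^*)$ and lie in $\PS(u,\HH)$, where $u$ is the leader of $v$. So they are distinct for distinct $v$, and
\begin{equation}
\label{eq:lower}
\Pi\geq\sum_vc_v+\tfrac23\sum_{v\text{ special}}b_v .
\end{equation}

To bound $\Pi$ from above, let $O$ be the set of vertices with positive gain that are neither leaders nor followers. For $w\in O$, take $c,z$ as in \textbf{Lemma \ref{lem:T}}. Put $D=T_w\sm\{w\}$, $K=\{c,z\}\sm\{w\}$ and $p=\prod_{i\in K}\rho_i/r_i$. The subsets of $D$ containing $K$ have weight $p\,r(D)$, so $\gain(w)\geq2p\,r(D)$.
\begin{itemize}
\item If $|K|=1$, then $p\geq\frac23$. The subsets of $D$ have total price at most $r(D)<\gain(w)$.
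\item If $|K|=2$, then $p\geq\frac49>\frac37$, and no subset of $D$ containing $K$ is in $\PS(\G^*)$. The total price is at most $(1-p/3)\,r(D)<2p\,r(D)\leq\gain(w)$.
\end{itemize}

For special $v$, we have $T_w\sm\{w\}\subseteq A$ for its leader and all its followers. Put $R_v=r(A)-1$ and $S_v=\sum_{a\in A}\rho_a$. The subsets of $A$ with at least two elements have total price $\frac23(R_v-S_v)$. Therefore
\begin{equation}
\label{eq:upper}
\Pi\leq\sum_{w\in O}\gain(w)+\tfrac23\sum_{v\text{ special}}(R_v-S_v),
\end{equation}
with strict inequality if $O\neq\varnothing$.

For special $v$, \textbf{Lemma \ref{lem:leader}} gives $b_v\leq\gain(u)=\rho_uR_v$. Since $W\neq A$ and $(\rho_u-2)(S_v-2)\geq0$, we also have
\[
\rho_u+\sum_{w\in W}\rho_w\leq\rho_u+S_v-2\leq\tfrac12\rho_uS_v .
\]
For ordinary $v$ we have $\loss(v)\leq c_v$. Combining these facts with \textbf{Lemma \ref{lem:key}}, (\ref{eq:lower}) and (\ref{eq:upper}) yields
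\[
\sum_v\loss(v)\leq\sum_{w\in O}\gain(w)+\sum_{v\text{ special}}\Big(\sum_{w\in W}\gain(w)+\tfrac13\rho_uR_v+\tfrac23(R_v-S_v)+\tfrac12\rho_uS_v\Big),
\]
where $u$ and $W$ depend on $v$. The last two terms in the bracket add up to strictly less than $\frac23\rho_uR_v$. So the bracket is strictly less than $\gain(u)+\sum_W\gain(w)$. By \textbf{Lemma \ref{lem:leader}}, no gain is counted twice.

If some set is gained, then $O\neq\varnothing$ or there is a special vertex, and so $|\param(\HH)|>|\param(\G^*)|$. If no set is gained, then there is no ordinary or special vertex. In that case $\PS(\HH)=\PS(\G^*)$ and $\HH\in\MEC(\G^*)$.\hfill$\square$

\subsection{Part (b)}

Now every weight is 1. For special $v$, the lost sets omit $u$, so $\loss(v)\leq2^{|A|}-1=\gain(u)$. For ordinary $v$, the lost sets lie in $T_w\sm\{w\}$ for some $w$ with $F_v\subseteq T_w$. This $w$ is not a leader, since $F_v$ spans an edge. So it suffices to show, for each $w$ with $T_w\neq\varnothing$, that $D=T_w\sm\{w\}$ has at most $\gain(w)$ lost subsets.

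Call a set \textit{open} if it has the form $B\cup\{v\}$, with $v$ unshielded and $\varnothing\neq B\subseteq\Pa(v)$. Lost sets are open. Given $E\subseteq V$, define a map $\varphi_E$ on the open subsets of $E$ as follows. Let $v_1$ be the first unshielded vertex of $E$ with $B\subseteq\Pa(v_1)$. Put $\varphi_E(B\cup\{v\})=B$ if $v=v_1$, and $\varphi_E(B\cup\{v\})=B\cup\{v_1,v\}$ otherwise. In the first case the image spans no edge. In the second it spans an edge, and its last two elements $v_1,v$ are non-adjacent because $v$ is unshielded. Hence $\varphi_E$ is injective, and its values are singletons or lie outside $\PS(\G^*)$. In particular, at most half of the subsets of any set $E$ are lost.

Suppose first that no lost subset of $D$ is contained in $\Pa(w)$. Let $s\subseteq D$ be lost. If $s\cup\{w\}$ is gained, map $s$ to it. Otherwise $s\cup\{w\}\in\PS(\G^*)$ has the same last element as $s$, so it is open. In this case map $s$ to $\varphi_{T_w}(s\cup\{w\})$, which properly contains $\{w\}$ and is therefore gained. Deleting $w$ from an image of the second kind leaves a set that is not open. So the two kinds of images are distinct, and the map is injective.

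Suppose next that some lost subset of $D$ is contained in $\Pa(w)$, so that $w$ has two parents in $D$. Let $d=|D|$, and let $c$ be the last element of $T_w$. If $c=w$ or $w\notin\Pa(c)$, then \textbf{Lemma \ref{lem:T}} gives $\gain(w)\geq2^{d-1}$, which suffices. Otherwise $w\in\Pa(c)$. At most $2^{d-2}$ lost subsets of $D$ omit $c$. If $c$ is shielded, no lost subset contains $c$, and $\gain(w)\geq2^{d-2}$. If $c$ is unshielded, the two parents of $w$ are not parents of $c$. Then at most $2^{d-3}$ lost subsets contain $c$, while $\gain(w)\geq3\cdot2^{d-3}$.\hfill$\square$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs of Theorems \ref{thm:prot} and \ref{thm:alg}}
\label{app:prot}

Call a causal model \textit{good} if all its triangles are protected and all its non-root tables have margin at least $\gamma>0$. In this appendix, ``family'' means the family of a non-root.

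\begin{lemma}
\label{lem:peel}
In a good model on a non-empty vertex set $R$, the following statements are true.
\begin{enumerate}
\item[(a)] No family contains another, $\Lambda(R)$ is the set of families, and $\|\lambda_F\log\Prob_R\|_\infty\geq\gamma$ for each family $F$.
\item[(b)] Every sink is removable. Whenever (i) and (ii) fail, the interaction in (iii) is zero or has norm at least $\gamma$.
\item[(c)] A removable $u$ is a sink, with the parents assigned by the algorithm, in some Markov equivalent DAG. Deleting $u$ leaves a good model for $\Prob_{R\sm\{u\}}$, whose families are those that omit $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $F_v\subset F_w$ for a non-root $v$, then a parent of $v$ forms a triangle with $v$ and $w$, and $\Pa(v)\sm\Pa(w)$ is empty. This contradicts protection. So $\lambda_{F_v}\log\Prob_R=\lambda_{F_v}\log\theta_v$, while $\lambda_s\log\Prob_R=0$ if $|s|\geq2$ and $s$ lies in no family. This proves (a).

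A vertex in no family is isolated, and the claims are clear for it. A vertex $u$ in exactly one family $F$ is either a sink with $F=F_u$, or a root whose only child $v$ has $F=F_v$.

If $u$ is a sink, then $\Prob_{R\sm\{u\}}$ is the product of the other tables. So (iii) holds unless (i) or (ii) does. Deleting a sink preserves goodness.

If $u$ is a root and $|F|=2$, then reversing $u\to v$ gives an equivalent DAG in which $u$ is a sink with parent $v$. Summing out $X_u$ changes only the table of $v$, which becomes a root. The vertex $v$ is not the middle or last vertex of any triangle, and no vertex ceases to be anchored. So the model remains good.

If $u$ is a root and $|F|\geq3$, then $F\sm\{u\}$ lies in no other family $F_w$. Otherwise a second parent of $v$ would form a triangle with $v$ and $w$ in which $\Pa(v)\sm\Pa(w)\subseteq\{u\}$, and the root $u$ is not anchored. Hence the interaction in (iii) equals $\lambda_{F\sm\{u\}}\log\sum_{x_u}\theta_u\theta_v$. It has norm at least $\gamma$, so $u$ is not removable.
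\end{proof}

Adding the same sink with the same parents to two equivalent DAGs preserves equivalence. By induction, every run of the peeling algorithm on a good model returns a member of $\MEC(\G^*)$.

\begin{proof}[Proof of Theorem \ref{thm:prot}]
Let $\HH\in\CMC(\Prob)$ satisfy $|\param(\HH)|\leq|\param(\G^*)|$. Put $\omega(F)=r^{|F|}-r$. The number of parameters of any DAG on $V$ is $m(r-1)+\frac{r-1}{r}\sum\omega(F)$, where the sum is over its families. By \textbf{Lemma \ref{lem:peel}}(a), each family of $\G^*$ is contained in a family of $\HH$.

Let $\Phi=\{x_1<\dots<x_k\}$ be a family of $\HH$, listed in a topological order of $\G^*$. We claim that the families $F\subseteq\Phi$ of $\G^*$ satisfy $\sum\omega(F)\leq\omega(\Phi)$, with equality only if $\Phi$ is one of them. This is clear if there is at most one. Otherwise, let $x_j$ be the first vertex whose family is among them. Its family has size at most $j$. The family of a later $x_i$, if among them, has size at most $i-1$, since it does not contain the family of $x_j$. Therefore
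\[
\sum r^{|F|}\leq r^j+\sum_{i=j+1}^kr^{i-1}\leq r^k,
\]
and $\sum\omega(F)\leq r^k-2r<\omega(\Phi)$.

Summing over $\Phi$ shows that every family of $\HH$ is a family of $\G^*$. As no family of $\G^*$ contains another, the two DAGs have the same families. The sink case in the proof of \textbf{Lemma \ref{lem:peel}}, applied to the factorization of $\HH$, now shows that a sink of $\HH$ is removable. It is assigned its parents in $\HH$, and after its deletion the families still agree. So $\HH$ is a possible output of the peeling algorithm, and $\HH\in\MEC(\G^*)$.

Now let $r\geq3$. The condition $\lambda_{F_v}\log\theta_v=0$ defines a null set. If $|F_v|\geq3$, the tables in $\Theta'$ with zero interaction on $F_v\sm\{u\}$ have codimension $(r-1)^{|F_v|-1}>r-1$. Apply \textbf{Lemma \ref{lem:null}} with $Q$ equal to each open face of the simplex of vectors $p$. It follows that almost every table has positive margin.
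\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
The bounds $\Delta,\alpha,\gamma$ persist under the deletions in \textbf{Lemma \ref{lem:peel}}. Every assignment to $k$ variables has probability at least $\alpha^k$. At every stage, $\Prob(x_u\mid x_{R\sm\{u\}})$ is at least $\alpha^{\Delta+1}$ and depends on at most $\Delta$ variables besides $x_u$.

Put $\varepsilon=2^{-\Delta-7}\gamma\alpha^{\Delta+1}$. By Hoeffding's inequality and a union bound, the stated $n$ ensures, with probability at least $1-\delta$, that the empirical probability of every assignment to at most $2\Delta+1$ variables is accurate to $\varepsilon\alpha^{2\Delta}/2$. Every empirical conditional probability $\hat\Prob(x_u\mid x_S)$ with $|S|\leq2\Delta$ is then accurate to $\varepsilon$.

We use an exhaustive neighborhood search in the manner of \cite{BMS}. At each stage, and for each $u\in R$, find $S\subseteq R\sm\{u\}$ with $|S|\leq\Delta$ such that
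\[
|\hat\Prob(x_u\mid x_S)-\hat\Prob(x_u\mid x_{S\cup S'})|\leq2\varepsilon
\]
for all $x$ and all $S'\subseteq R\sm\{u\}$ with $|S'|\leq\Delta$. The Markov blanket of $u$ qualifies. Taking $S'$ to be that blanket shows that, for any qualifying $S$, the function $\hat\Prob(x_u\mid x_S)$ is within $3\varepsilon$ of $\Prob(x_u\mid x_{R\sm\{u\}})$. Their logarithms differ by at most $6\varepsilon\alpha^{-\Delta-1}$. Each depends on at most $\Delta+1$ variables, so all their interactions differ by less than $\gamma/8$.

For $u\in s$ we have $\lambda_s\log\Prob_R=\lambda_s\log\Prob(x_u\mid x_{R\sm\{u\}})$. Moreover, $\log\Prob_{R\sm\{u\}}=\log\Prob_R-\log\Prob(x_u\mid x_{R\sm\{u\}})$. So every interaction used by the algorithm is estimated to within $\gamma/4$. Treat an estimate as zero if its norm is below $\gamma/2$. By \textbf{Lemma \ref{lem:peel}}(a) and (b), this recovers $\Lambda(R)$ and decides removability correctly at every stage. The running time is dominated by the enumeration of $S$, $S'$ and their assignments.
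\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{thm:cont}}
\label{app:cont}

\textit{Rich mechanisms are residual.} Fix an interval $J$, a continuous symmetric function $f$, and $\varepsilon>0$. Consider the mechanisms for which $f$ is at distance less than $\varepsilon$ from the span of $\{\kappa_z\otimes\kappa_z:z\in J\}$. They form an open set. Countably many triples $(J,f,\varepsilon)$ determine richness, so it suffices to show that this set is dense.

By the Stone--Weierstrass theorem and polarization, $f$ is within $\varepsilon$ of a linear combination of functions $g_i\otimes g_i$, $1\leq i\leq l$. Given $\kappa$, choose $z_0\in J$ and put $h=\kappa_{z_0}$. For small $t>0$, list the functions $h$ and $h\pm tg_i$ as $h_1,\dots,h_{2l+1}$. Choose distinct points $z_j\in J$ near $z_0$. Choose continuous functions $\phi_j$ with disjoint supports such that $|\phi_j|\leq1$, $\phi_j(z_j)=1$ and $\int\phi_j=0$. Then
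\[
\tilde\kappa_z=\kappa_z+\sum_j\phi_j(z)(h_j-\kappa_{z_j})
\]
is a mechanism as close to $\kappa$ as we wish, and $\tilde\kappa_{z_j}=h_j$. Its span contains each $g_i\otimes g_i$, because
\[
(h+tg_i)\otimes(h+tg_i)+(h-tg_i)\otimes(h-tg_i)-2\,h\otimes h=2t^2\,g_i\otimes g_i .
\]

\textit{Rich networks are faithful.} All marginal densities $p$ are continuous and positive, so conditional independence may be read pointwise. We prove a stronger statement by induction on $|V|$:
\begin{quote}
Let $A,B,C$ be disjoint. If $X_A\CI X_B\mid X_C=c$ for all $c$ in a non-empty open box, then $C$ d-separates $A$ from $B$.
\end{quote}
For empty $C$, the hypothesis means marginal independence. We may assume that $A$ and $B$ are non-empty. Let $v$ be a sink, with mechanism $\kappa$. If $v\notin A\cup B\cup C$, delete it and use the induction hypothesis. Otherwise, by symmetry, $v\in A\cup C$. Put $A'=A\sm\{v\}$ and $C'=C\sm\{v\}$. For a value $c$ of $X_{C'}$, let $\pi_{ab}$ be the law of $X_{\Pa(v)}$ given $X_{A'}=a$, $X_B=b$, $X_{C'}=c$. It is a point mass in the conditioned coordinates, and it is weakly continuous in $(a,b,c)$.

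We claim that, for all $c$ in some open box, and after possibly exchanging $A$ and $B$,
\begin{equation}
\label{eq:claim}
X_{A'}\CI X_B\mid X_{C'}=c\quad\text{and}\quad\pi_{ab}\text{ does not depend on }b .
\end{equation}

If $v\in A$, the first part is immediate, and $\pi_{ab}(\kappa_z)=\pi_{ab'}(\kappa_z)$ for all $z$. The square of the signed measure $\pi_{ab}-\pi_{ab'}$ thus annihilates every $\kappa_z\otimes\kappa_z$. By richness it annihilates every $g\otimes g$, so $\pi_{ab}=\pi_{ab'}$.

If $v\in C$, independence gives
\[
p(a,b,c)\,p(a',b',c)\,\pi_{ab}(g)\,\pi_{a'b'}(g)=p(a,b',c)\,p(a',b,c)\,\pi_{ab'}(g)\,\pi_{a'b}(g)
\]
for $g=\kappa_z$ with $z$ in an interval. By richness, this holds for every continuous $g$. Taking $g=1$ proves the first part of (\ref{eq:claim}). The identity also shows that the kernel of the functional $\pi_{ab}$ lies in the union of the kernels of $\pi_{ab'}$ and $\pi_{a'b}$, and hence in one of them. As all three are probability measures,
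\[
\pi_{ab}\in\{\pi_{ab'},\pi_{a'b}\}\qquad\text{for all }a,a',b,b'.
\]
Suppose that $\pi_{ab}$ varies with $b$ for some $a$. Then every $b$ has a $b'$ with $\pi_{ab}\neq\pi_{ab'}$, so $\pi_{ab}=\pi_{a'b}$ for all $a'$ and $b$. Thus, for each $c$, the law $\pi_{ab}$ is constant in $a$ or constant in $b$. Each alternative defines a relatively closed set of values $c$, and the two sets cover the box. One of them contains an open box, which proves (\ref{eq:claim}).

By (\ref{eq:claim}), no parent of $v$ is in $B$, and $D=A'\cup(\Pa(v)\sm C')$ satisfies $X_D\CI X_B\mid X_{C'}=c$ on a box. By induction, $C'$ d-separates $D$ from $B$ in the DAG without $v$. Recall that d-connection given $C$ is equivalent to the existence of a walk whose colliders are in $C$ and whose other vertices are outside $C$. Suppose there is such a walk from $B$ to $A$. If it avoids $v$, it ends in $A'\subseteq D$. If not, stop it just before its first visit to $v$; it then ends in $\Pa(v)\sm C'\subseteq D$. Both cases contradict the separation of $D$ from $B$.\hfill$\square$

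%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Constructing the Examples}
\label{app:ex}

We use the fact that a submersion carries a law with a density to a law with a density. Let $M$ be a positive, invertible, doubly stochastic matrix of the appropriate size. Tables that are not mentioned are drawn independently from densities.

\subsection{Example \ref{ex:tree}}

Write $m=2k+1$. Let $\G^*$ have roots $u,a_1,\dots,a_k$, each of which is a parent of each of $v_1,\dots,v_k$. It is triangle-free and has $k(k+1)=\lfloor m^2/4\rfloor$ edges. All variables except $X_u$ are ternary. Write $x,y\in\{0,1,2\}^k$ for the values at the $a_j$ and at the $v_j$. The values of $X_u$ are the ternary arrays $\xi=(\xi_{j,x})$ indexed by $j$ and $x$. With $p$ the table of $u$ and $\theta_j$ the table of $v_j$, define
\[
\Psi(p,\theta_1,\dots,\theta_k)(y\mid x)=\sum_\xi p(\xi)\prod_j\theta_j(y_j\mid\xi,x).
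\]
At the base point where $p$ is uniform and $\theta_j(y_j\mid\xi,x)=M(\xi_{j,x},y_j)$, we have $\Psi\equiv3^{-k}$. We check that both partial derivatives there are onto the arrays that sum to zero over $y$ for each $x$.

The map $\Psi$ is linear in $p$. Making the blocks $\xi_{\cdot,x}$ independent, with laws $p_x$ near uniform, gives $\Psi(\cdot\mid x)=p_xM^{\otimes k}$. So the derivative in $p$ is onto. Next, fix $j$ and $x$, and perturb $\theta_j(y_j\mid\xi,x)$ by a function of $y_j$ and $(\xi_{i,x})_{i\neq j}$ that sums to zero over $y_j$. As $M$ is invertible, this produces any change in $\Psi(\cdot\mid x)$ that sums to zero over $y_j$. As $j$ varies, these changes span all those with total sum zero. So the derivative in $(\theta_1,\dots,\theta_k)$ is onto.

Near the base point, $\{\Psi\equiv3^{-k}\}$ is therefore a manifold whose projections to $p$ and to $(\theta_1,\dots,\theta_k)$ are submersions. Draw a point from a density on this manifold. The resulting law is admissible. Under it, all variables other than $X_u$ are mutually independent, so the DAG whose $m-1$ edges all point into $u$ is Markovian. The independence of $X_{v_1}$ and $X_{v_2}$ violates orientation faithfulness at $v_1\leftarrow u\to v_2$.\hfill$\square$

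\subsection{Example \ref{ex:heat}}

The only triangles are on $\{4,5,6\}$ and $\{4,6,7\}$. They are protected by the anchored vertices 3 and 5, respectively. View $\theta_6$ as stochastic matrices $L_{x_4}$ from $X_5$ to $X_6$, and $\theta_7$ as stochastic matrices $N_{x_3x_4}$ from $X_6$ to $X_7$. Draw all of them independently and uniformly from a small neighborhood of $M$. With $\mathbf{e}$ the uniform row vector, set
\[
\theta_5(\cdot\mid x_3,x_4)=\mathbf{e}\,N_{x_3x_4}^{-1}L_{x_4}^{-1}.
\]
This vector sums to one and is close to $\mathbf{e}$, so it is positive. Adding a zero-sum row vector $d$ to every row of $N_{x_3x_4}$ changes it by $-d\,N_{x_3x_4}^{-1}L_{x_4}^{-1}$ to first order. Hence $\theta_5$ is the image of $(\theta_6,\theta_7)$ under a submersion, and the law is marginally smooth. By \textbf{Theorem \ref{thm:prot}}, $\G^*$ is almost surely u-param-minimal.

By construction, $X_7$ is independent of $(X_1,\dots,X_4)$, which violates triangle faithfulness on $\{4,6,7\}$. Since also $X_5\CI X_7\mid X_3,X_4,X_6$, the conditional law of $(X_5,X_6,X_7)$ given the other variables is
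\[
\Prob(x_7)\,\Prob(x_6\mid x_3,x_4,x_7)\,\Prob(x_5\mid x_3,x_4,x_6).
\]
So the DAG $\HH$ of Figure \ref{fig:heat} is Markovian, and $\G^*$ is not frugal.\hfill$\square$

\subsection{Example \ref{ex:sharp}}

For (a), order the vertices as $1,2,3$. View $\theta_3$ as matrices $N_{x_1}$ from $X_2$ to $X_3$, draw them near $M$, and set $\theta_2(\cdot\mid x_1)=\mathbf{e}N_{x_1}^{-1}$. As above, the law is marginally smooth and $X_1\CI X_3$. So $1\to2\leftarrow3$ is Markovian, and it entails strictly more independences than the complete DAG.

For (b), put $d_i=\theta_3(1\mid X_1=i,X_2=1)-\theta_3(1\mid X_1=i,X_2=0)$. Draw $\theta_3$ uniformly subject to $d_0>0>d_1$, and set $\theta_1(0)=-d_1/(d_0-d_1)$. This table has a density, and it makes $X_2\CI X_3$. Hence $2\to1\leftarrow3$ is Markovian. It has six parameters, as does $\G^*$, and the two DAGs are not Markov equivalent.\hfill$\square$

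\end{document}
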